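# An exponential mechanism for purely private fine-tuning: distribution shift replaces dimension in the optimal rate for convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private fine-tuning is usually justified by the similarity of the sensitive data to the pretraining data, yet its worst-case guarantees ignore this similarity and degrade with the number $p$ of parameters. We determine what the similarity is worth. Suppose that $n$ records are drawn independently from an unknown distribution whose order-two Rényi divergence from a known pretraining distribution is at most $K$, and let $\varepsilon\le1$. For every convex $G$-Lipschitz loss on a ball of radius $R$, we give an $\varepsilon$-differentially private algorithm whose output lies in the ball and has excess risk $O\big(GR\sqrt{(K+\log 3n)/(n\varepsilon)}\big)$, whatever the value of $p$. We also find the minimax risk, up to constants, for all $p$ and all $K\ge\log 3n$. The main tool is an exponential mechanism that samples an entire training run. It is purely private on every dataset, and on data as above it reproduces full-batch gradient descent with Gaussian noise up to a small total variation error. The results concern accuracy, and we do not give an efficient sampler.

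## 1. Introduction

Fine-tuning adapts a large pretrained model to a small dataset. When that dataset is sensitive, differential privacy (DP) [2] limits what the adapted model reveals about any one record. The two standard tools are gradient descent with Gaussian noise [3], which gives approximate $(\varepsilon,\delta)$-DP, and the exponential mechanism [4], which gives pure $\varepsilon$-DP.

Both pay for the size of the model. For convex Lipschitz losses with $p$ parameters, privacy costs an excess loss of about $\sqrt p/(n\varepsilon)$ in the approximate case and $p/(n\varepsilon)$ in the pure case. These costs are unavoidable on arbitrary data [5]. General conversions from approximate to pure DP also pay for the dimension [6].

Tran et al. [1] argue that fine-tuning should be easier, because its data resemble the pretraining data. They apply the exponential mechanism to a quadratic model of the loss on a ball around the pretrained parameters, restricted to a random subspace. Their guarantee needs a subspace of dimension proportional to $p$ to retain a fixed fraction of the optimal utility. They leave open whether pretraining data can select a better subspace, and how to reach very large models.

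Known ways to avoid the dimension use additional structure: generalized linear losses with unconstrained outputs [7], or gradients concentrated near a low-dimensional subspace [8, 9, 10]. Block et al. [11] use public data under a bounded density ratio, with sample sizes polynomial in that ratio. The lower bounds of [12] under shift concern Gaussian records, whose norm grows with $p$.

The closest results concern linear queries on a finite set of possible records, where the error can be logarithmic in the size of that set. This is achieved by private multiplicative weights [13], which can start from a public distribution [14], and by projection mechanisms [15, 16]. Fitzsimons [17] recently proved the conjectured square-root rate under pure DP, using a distance-penalized envelope of the likelihood of a transcript. Ullman [18] extended multiplicative weights to convex minimization, but his bound for general Lipschitz losses keeps a factor $\sqrt p$.

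In this paper we show that similarity alone removes the dimension. We assume that $\varepsilon\le 1$, that the pretraining distribution $P_0$ is known, and that the records are i.i.d. from an unknown $P$ with $\log(1+\chi^2(P\|P_0))\le K$. The assumption on the records is used only for accuracy. The contributions are as follows.

- We construct an $\varepsilon$-DP exponential mechanism that reproduces, up to a small total variation error, any prescribed adaptive sequence of bounded averages with Gaussian noise. The required noise is that of $(\varepsilon,\delta)$-DP with $\log(1/\delta)$ of order $K+\log 3n$ (Theorem 1).
- We use it to run any first-order method with bounded per-record gradients, convex or not, under pure DP. The mean squared gradient error is $O(G^2(K+\log 3n)/(n\varepsilon))$ in every dimension and for every number $T\ge n$ of steps (Theorem 2).
- For convex $G$-Lipschitz losses on a ball of radius $R$ and $K\ge\log 3n$, we prove that the minimax excess risk is of order $GR\,\rho(K)$ (Theorems 3 and 4), where
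$$
\rho(K)=\min\left\{1,\ \frac1{\sqrt n}+\frac{\sqrt{\min(K,p)\,\min(p,n\varepsilon)}}{n\varepsilon}\right\}. \tag{1}
$$
- We give an example in which our error is small while every fixed public subspace of dimension at most $p/4$ has error at least $GR/2$ (Section 6.3).

For $K\ge p$, formula (1) is the classical rate. For $K\le n\varepsilon\le p$, it is of order $\sqrt{K/(n\varepsilon)}$, so the sample size is logarithmic in the $\chi^2$ divergence and free of $p$. If records are strings of $K$ bits, every $P$ satisfies the assumption with $P_0$ uniform. Thus, even without pretraining data, the cost of privacy is bounded in terms of the length of a record.

Section 2 fixes the setting. Section 3 defines the utility function, and Section 4 identifies the distribution of the resulting mechanism. Section 5 removes the dimension from the gradient error. Section 6 proves the upper and lower bounds, and Section 7 concludes.

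## 2. Differential privacy and distribution shift

A dataset $D=(z_1,\dots,z_n)$ consists of records from a standard Borel space $\mathcal Z$. Two datasets are *adjacent* if they differ in one record. A mechanism $\mathcal M$ is *$\varepsilon$-DP* if
$$
\mathbb P[\mathcal M(D)\in E]\le e^{\varepsilon}\,\mathbb P[\mathcal M(D')\in E]
$$
for all events $E$ and all adjacent $D,D'$. If $k$ records differ, the factor becomes $e^{k\varepsilon}$. Throughout, $0<\varepsilon\le1$.

We use the exponential mechanism [4] in the following normalization. Suppose that $|U(D,y)-U(D',y)|\le\varepsilon/2$ for adjacent datasets and that $0<\int e^{U(D,y)}dy<\infty$. Then sampling $y$ with density proportional to $e^{U(D,y)}$ is $\varepsilon$-DP.

**Definition 1.** Given a distribution $P_0$ on $\mathcal Z$ and $K\ge0$, let
$$
\mathcal P_K=\Big\{P\ll P_0:\ \int (dP/dP_0)^2\,dP_0\le e^K\Big\}.
$$

For example, $\mathcal P_K$ contains $P_0$ conditioned on any subpopulation of probability at least $e^{-K}$. By Jensen's inequality, $\mathrm{KL}(P\|P_0)\le K$ on $\mathcal P_K$. Our mechanisms know $P_0$ and $K$, but not $P$.

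We identify $D$ with its empirical measure, and write $f(\nu)=\int f\,d\nu$ for a function $f$ and a finite signed measure $\nu$ on $\mathcal Z$. For a measurable loss $\ell(\theta,z)$, let $L(\nu,\theta)=\int\ell(\theta,z)\,\nu(dz)$. We assume that the loss is integrable under the distributions considered.

Let $\theta^*\in\mathbb R^p$ be the pretrained parameter and $\Theta=\{\theta:|\theta-\theta^*|\le R\}$. A *convex problem* is a loss that is convex on $\Theta$ and has a measurable subgradient with $|\nabla\ell(\theta,z)|\le G$. The quadratic model of [1] is one example.

The letters $c,C$ denote positive absolute constants, and
$$
\bar K=K+\log 3n .
$$

## 3. A utility function for training transcripts

Our mechanism selects the whole sequence of noisy gradients that a training run would observe.

A *query rule of size $S$* is a sequence of measurable maps $\phi_t(y_1,\dots,y_{t-1};z)\in\mathbb R^p$, $t=1,\dots,T$, whose concatenation $\phi_y(z)\in\mathbb R^{pT}$ satisfies $|\phi_y(z)|\le S$ for all $y$ and $z$. Its *Gaussian transcript* is
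$$
Y_t=\phi_t(Y_1,\dots,Y_{t-1};D)+Z_t, \tag{2}
$$
where the $Z_t$ are independent standard Gaussian vectors. Full-batch noisy gradient descent with clipped gradients has this form for any model.

For a finitely supported signed measure $\nu$, put
$$
q_\nu(y)=(2\pi)^{-pT/2}\exp\big(-\tfrac12|y-\phi_y(\nu)|^2\big).
$$
Integrating over $y_T,y_{T-1},\dots,y_1$ in turn shows that $q_\nu$ is a probability density. The density of (2) is $q_D$.

The exponent of $q_D$ has unbounded sensitivity. To repair this, we write it as
$$
-\tfrac12|y-\phi_y(D)|^2=\min_{\xi\in\mathbb R^{pT}}\Big\{\tfrac12|\xi|^2-\langle\xi,y\rangle+\frac1n\sum_{i=1}^n\langle\xi,\phi_y(z_i)\rangle\Big\}. \tag{3}
$$
We clip each summand, which gives privacy. We also restrict $\xi$ using a sample from $P_0$, which will make the clipping harmless.

Fix $0<\gamma\le1$ and set
$$
b=\frac{n\varepsilon}{20},\qquad m=\Big\lceil\frac{15}\gamma\Big\rceil,\qquad N_0=\Big\lceil\frac{nm\,e^K}{\gamma^2}\Big\rceil,\qquad N=nmN_0 .
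$$
In this section and the next, we assume that
$$
0<S\le \frac{b}{\sqrt{2\log(16N/\gamma)}}. \tag{4}
$$
Here $K+1\le\log(16N/\gamma)\le K+C\log(3n/\gamma)$. Condition (4) says that
$$
\varrho:=e^{-b^2/(2S^2)}\le\frac{\gamma}{16N}. \tag{5}
$$
For a finite list $W$ of records, define the symmetric convex set
$$
\Xi_W(y)=\{\xi:\ |\langle\xi,\phi_y(w)\rangle|\le b\ \text{ for all }w\in W\}.
$$

**Definition 2.** Draw a list $A$ of $N$ independent records from $P_0$. Let $[\,\cdot\,]_{5b}$ denote clipping to $[-5b,5b]$, and put
$$
U_A(D,y)=\min_{\xi\in\Xi_A(y)}\Big\{\tfrac12|\xi|^2-\langle\xi,y\rangle+\frac1n\sum_{i=1}^n\big[\langle\xi,\phi_y(z_i)\rangle\big]_{5b}\Big\}. \tag{6}
$$
The mechanism $\mathcal M(D)$ samples $y\in\mathbb R^{pT}$ with density proportional to $e^{U_A(D,y)}$. We write $\mathcal M_A(D)$ for its law given $A$.

The set $\Xi_A(y)$ has nonempty interior. Hence (6) equals an infimum over rational $\xi$, and it is measurable.

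### 3.1 Sensitivity estimate and normalization

We compare $U_A$ with the unclipped utility
$$
\bar U_W(D,y)=\min_{\xi\in\Xi_W(y)}\big\{\tfrac12|\xi|^2-\langle\xi,\,y-\phi_y(D)\rangle\big\}.
$$
Its exponential is a Gaussian counterpart of the likelihood envelope of [17]. The following proof uses randomized rounding in the manner of Maurey.

**Lemma 1.** *If $W$ has at most $2N$ entries, then for every $D$,*
$$
(2\pi)^{-pT/2}e^{\bar U_W(D,y)}\ge q_D(y)\qquad\text{and}\qquad(2\pi)^{-pT/2}\int e^{\bar U_W(D,y)}\,dy\le1+\gamma .
$$

*Proof.* The first inequality follows from (3). For the second, fix $y$. The point $\xi=0$ is strictly feasible, so Lagrange duality gives
$$
\bar U_W(D,y)=\max_{\nu\in\mathbb R^W}\big\{-\tfrac12|y-\phi_y(D+\nu)|^2-b\|\nu\|_1\big\}.
$$

Let $\nu$ be a maximizer and $h=b/S^2$. Round each $\nu_w$ independently and without bias to one of the two neighboring points of $h\mathbb Z$. The result $\hat\nu$ satisfies $\mathbb E|\hat\nu_w|=|\nu_w|$ and $\operatorname{Var}\hat\nu_w\le h|\nu_w|$. Since $hS^2=b$,
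$$
\mathbb E|y-\phi_y(D+\hat\nu)|^2\le|y-\phi_y(D+\nu)|^2+b\|\nu\|_1 .
$$
Some grid point $\hat\nu$ therefore satisfies
$$
-\tfrac12|y-\phi_y(D+\hat\nu)|^2-\tfrac b2\|\hat\nu\|_1\ge\bar U_W(D,y).
$$

Summing over the grid gives a bound that holds for every $y$:
$$
(2\pi)^{-pT/2}e^{\bar U_W(D,y)}\le\sum_{\hat\nu\in(h\mathbb Z)^W}e^{-b\|\hat\nu\|_1/2}\,q_{D+\hat\nu}(y).
$$
Each $q_{D+\hat\nu}$ integrates to one, and $e^{-bh/2}=\varrho$. By (5), the integral of the right side is at most
$$
\Big(\frac{1+\varrho}{1-\varrho}\Big)^{2N}\le e^{6N\varrho}\le e^{3\gamma/8}\le1+\gamma. \qquad\blacksquare
$$

**Proposition 1.** *The mechanism $\mathcal M$ is well defined and $\varepsilon$-DP on all datasets.*

*Proof.* On the smaller set $\Xi_{A\cup D}(y)$, the clipping in (6) is inactive. Hence
$$
-\tfrac12|y|^2-5b\le U_A(D,y)\le\bar U_{A\cup D}(D,y). \tag{7}
$$
By Lemma 1, the normalizing integral is positive and finite. The constraint in (6) does not involve $D$, and replacing one record changes the objective by at most $10b/n=\varepsilon/2$. So $\mathcal M_A$ is $\varepsilon$-DP for each $A$. Averaging over $A$ preserves this. $\blacksquare$

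## 4. The distribution of the exponential mechanism

Clipping can push the utility below the Gaussian exponent only if some $\xi$ is large on private records and small on all public ones. Such a $\xi$ would identify members of $D$. The next lemma shows that a short vector can identify only a few.

The proof combines a supersample, as in [19], with the Gaussian shift used in PAC-Bayesian margin bounds [20]. The features $\phi_Y$ depend on $D$, and we control this dependence by using privacy itself.

**Lemma 2.** *Let $V$ be any $n\times m$ array of records. Form $D$ by selecting one cell from each row, uniformly and independently, and call the other cells unused. Let $Y\sim q_D$ and $Z=Y-\phi_Y(D)$. With probability at least $1-3\gamma$, both of the following hold.*

*(a) $Z\in\Xi_V(Y)$.*

*(b) Every $\zeta\in\mathbb R^{pT}$ with $\langle\zeta,\phi_Y(w)\rangle\le2b$ on all unused cells $w$ satisfies*
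$$
\sum_{i=1}^n\big(\langle\zeta,\phi_Y(z_i)\rangle-4b\big)_+\le2b|\zeta|^2 .
$$

*Proof.* Fix a cell $w$. The block $\phi_t(Y_1,\dots,Y_{t-1};w)$ is determined before $Z_t$ is drawn, so for every real $s$,
$$
\mathbb E\exp\big(s\langle Z,\phi_Y(w)\rangle-\tfrac12s^2|\phi_Y(w)|^2\big)=1.
$$
It follows that $\mathbb P[|\langle Z,\phi_Y(w)\rangle|>b]\le2\varrho$. Thus (a) fails with probability at most $2nm\varrho\le\gamma/8$. The same union bound shows that, for every fixed $y$, the set $\Xi_V(y)$ has standard Gaussian measure at least $1/2$.

Let $\mathcal I$ be the set of selected cells. For $\omega\in\mathbb R^{pT}$, let $H_y(\omega)$ be the set of cells $w$ with $\langle\omega,\phi_y(w)\rangle>3b$. With $\omega$ standard Gaussian, define
$$
\Lambda(\mathcal I,y)=\mathbb E_\omega\Big[(m/e)^{|H_y(\omega)|}\,\mathbf 1\{H_y(\omega)\subseteq\mathcal I\}\Big].
$$

*Step 1: $\Lambda(\mathcal I,Y)\le1/\gamma$ with probability at least $1-2\gamma$.* Given $\mathcal I$, let $\tilde Y$ have density $\tilde q_{\mathcal I}$ proportional to $e^{\bar U_V(D,\cdot)}$. By Lemma 1, $\tilde q_{\mathcal I}\ge q_D/(1+\gamma)$. The two laws are therefore within $\gamma$ in total variation.

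The set $\Xi_V(y)$ does not depend on $\mathcal I$. Changing the selection in one row changes $\bar U_V$ by at most $2b/n$, and so changes $\tilde q_{\mathcal I}(y)$ by a factor of at most $e^{4b/n}\le e$.

Let $H$ be a set of cells in distinct rows. Forcing $H\subseteq\mathcal I$ changes at most $|H|$ selections, so Bayes' rule gives
$$
\mathbb P[H\subseteq\mathcal I\mid\tilde Y=y]=m^{-|H|}\,\frac{\mathbb E[\tilde q_{\mathcal I}(y)\mid H\subseteq\mathcal I]}{\mathbb E[\tilde q_{\mathcal I}(y)]}\le(e/m)^{|H|}.
$$
If two cells of $H$ share a row, this probability is zero. Hence $\mathbb E\Lambda(\mathcal I,\tilde Y)\le1$. Markov's inequality and the total variation bound prove the claim.

*Step 2: $\Lambda(\mathcal I,y)\le1/\gamma$ implies (b) at $Y=y$.* Let $\zeta$ be as in (b), and let $k$ count the indices $i$ with $\langle\zeta,\phi_y(z_i)\rangle>4b$. For $\omega\in\zeta+\Xi_V(y)$, the set $H_y(\omega)$ contains these $k$ cells and no unused cell. Since $\Xi_V(y)$ is symmetric,
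$$
\mathbb P[\omega\in\zeta+\Xi_V(y)]=e^{-|\zeta|^2/2}\,\mathbb E\big[\cosh\langle\zeta,\omega\rangle\,\mathbf 1\{\omega\in\Xi_V(y)\}\big]\ge\tfrac12e^{-|\zeta|^2/2}.
$$
Therefore $(m/e)^k\le(2/\gamma)e^{|\zeta|^2/2}$. As $m/e\ge2e/\gamma$, we obtain $k\le|\zeta|^2/2$ when $k\ge1$. This is also true when $k=0$.

For $s\ge1$, the vector $\zeta/s$ satisfies the same hypothesis. So at most $|\zeta|^2/(2s^2)$ indices have $\langle\zeta,\phi_y(z_i)\rangle>4bs$. Integrating,
$$
\sum_i\big(\langle\zeta,\phi_y(z_i)\rangle-4b\big)_+\le4b\int_1^\infty\frac{|\zeta|^2}{2s^2}\,ds=2b|\zeta|^2. \qquad\blacksquare
$$

**Theorem 1.** *Let $\varepsilon\le1$, and let the query rule satisfy (4). Then $\mathcal M$ is $\varepsilon$-DP on all datasets, and for every $P\in\mathcal P_K$,*
$$
\mathbb E_{D\sim P^n}\,\mathrm{TV}\big(\mathcal M(D),q_D\big)\le5\gamma .
$$

*Proof.* Privacy is Proposition 1. Fill the array $V$ with independent draws from $P$, and select $D$ as in Lemma 2. Then $D\sim P^n$, and the unused records are i.i.d. from $P$ and independent of $D$.

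We first hide the unused records in the public sample. Split $A$ into $nm$ blocks of length $N_0$. Assign each unused record to its own block, where it overwrites a uniformly random position. Call the resulting list $A'$.

An altered block has density $N_0^{-1}\sum_l(dP/dP_0)(a_l)$ with respect to $P_0^{N_0}$. Its $\chi^2$ divergence, and hence its KL divergence, is at most $e^K/N_0$. The blocks are independent, so the law of $A'$ has KL divergence at most $nme^K/N_0\le\gamma^2$ from that of $A$. Both lists are independent of $D$. Convexity of total variation and Pinsker's inequality give
$$
\mathbb E\,\mathrm{TV}(\mathcal M(D),q_D)\le\gamma+\mathbb E\,\mathrm{TV}(\mathcal M_{A'}(D),q_D).
$$

Let $\mathcal G$ be the set of transcripts $y$ for which (a) and (b) hold. Take $y\in\mathcal G$ and $\xi\in\Xi_{A'}(y)$, and put $Z=y-\phi_y(D)$ and $\zeta=\xi-Z$. The list $A'$ contains every unused record, so (a) shows that $\zeta$ satisfies the hypothesis of (b). Again by (a),
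$$
\big[\langle\xi,\phi_y(z_i)\rangle\big]_{5b}\ge\langle\xi,\phi_y(z_i)\rangle-\big(\langle\zeta,\phi_y(z_i)\rangle-4b\big)_+ .
$$
By (b), the objective in (6) is therefore at least
$$
\tfrac12|\xi|^2-\langle\xi,Z\rangle-\frac{2b}n|\zeta|^2=-\tfrac12|Z|^2+\Big(\frac12-\frac{\varepsilon}{10}\Big)|\zeta|^2\ge-\tfrac12|Z|^2 .
$$

Thus $U_{A'}(D,y)\ge-\frac12|y-\phi_y(D)|^2$ on $\mathcal G$. By (7) and Lemma 1, the density of $\mathcal M_{A'}(D)$ is at least $q_D/(1+\gamma)$ on $\mathcal G$. Consequently,
$$
\mathrm{TV}(\mathcal M_{A'}(D),q_D)\le\gamma+q_D(\mathcal G^c).
$$
The last term has expectation at most $3\gamma$ by Lemma 2. $\blacksquare$

## 5. Extension to high-dimensional models

Condition (4) involves neither $p$ nor $T$. However, each noise vector in (2) has norm about $\sqrt p$, so adding it to the parameters would restore the dependence on dimension. We instead use the noisy gradients only to reweight $P_0$, and train on the reweighted distribution. The noise then enters only through inner products with single gradients. The reweighting is a vector-valued form of multiplicative weights [13, 14].

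Let $g(\theta,z)$ be measurable with $|g|\le1$, for instance $g=\nabla\ell/G$. A *first-order method* is a measurable rule that chooses $\theta_t$ from earlier gradient estimates $\hat g_1,\dots,\hat g_{t-1}$. Given $S$ and $T$, set
$$
a=\frac S{\sqrt T},\qquad\kappa=\sqrt{2K+S^2/n^2},\qquad\eta=\frac\kappa{\sqrt T}.
$$
A transcript $y$ determines a run of the method. Start from $F_0=0$. For $t=1,\dots,T$, let the method choose $\theta_t$, write $g_t=g(\theta_t,\cdot)$, and define
$$
\begin{aligned}
&Q_t(dz)\propto e^{F_{t-1}(z)}P_0(dz),\qquad \hat g_t=g_t(Q_t),\\
&F_t(z)=F_{t-1}(z)+\eta\,\langle g_t(z)-\hat g_t,\ y_t-a\hat g_t\rangle .
\end{aligned}\tag{8}
$$
The maps $\phi_t=ag_t$ form a query rule of size $S$. Let
$$
e_t=g_t(D)-\hat g_t
$$
be the error in the estimate of the empirical gradient.

The usual analysis of multiplicative weights would pay $\mathrm{KL}(D\|P_0)$, which may be infinite. We avoid this by using the information that the transcript carries about a single record, a quantity also used for generalization in [21].

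**Proposition 2.** *Let $S>0$ and $T\ge\kappa S$. Suppose that $\mathrm{KL}(P\|P_0)\le K$, $D\sim P^n$ and $Y\sim q_D$. Then*
$$
\frac1T\sum_{t=1}^T\mathbb E|e_t|^2\le\frac{2\sqrt{2K}}S+\frac2n .
$$

*Proof.* Put $h_t=F_t-F_{t-1}$. By (2),
$$
h_t(z)=\eta\langle g_t(z)-\hat g_t,\ ae_t+Z_t\rangle.
$$
The noise $Z_t$ is independent of $D$ and of the past. Hence
$$
\frac1n\sum_i\mathbb EF_T(z_i)=\eta a\sum_t\mathbb E|e_t|^2. \tag{9}
$$

Next, $\log\int e^{F_T}dP_0=\sum_t\log\int e^{h_t}dQ_t$. Condition on $D$ and the past. The term $-\eta\langle\hat g_t,Z_t\rangle$ of $h_t$ is constant in $z$ and has mean zero, so it can be dropped. Jensen's inequality in $Z_t$, followed by Hoeffding's lemma, gives
$$
\mathbb E_{Z_t}\log\int e^{h_t}dQ_t\le\frac{\eta^2}2+\log\int e^{\eta a\langle g_t(z)-\hat g_t,e_t\rangle}Q_t(dz)\le\frac{\eta^2}2+\frac{\eta^2a^2|e_t|^2}2. \tag{10}
$$

The function $F_T$ is determined by $Y$. Apply the Donsker–Varadhan inequality $\int F\,dQ\le\mathrm{KL}(Q\|P_0)+\log\int e^FdP_0$ to the conditional law of $z_i$ given $Y$, and average. This gives
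$$
\mathbb EF_T(z_i)\le I(z_i;Y)+\mathrm{KL}(P\|P_0)+\mathbb E\log\int e^{F_T}dP_0. \tag{11}
$$
The records are independent, and $q_{D-\delta_{z_i}/n}$ does not depend on $z_i$. With the chain rule for KL divergence, we get
$$
I(z_i;Y)\le I\big(z_i;Y\mid (z_j)_{j\ne i}\big)\le\mathbb E\,\mathrm{KL}\big(q_D\,\|\,q_{D-\delta_{z_i}/n}\big)=\frac{\mathbb E|\phi_Y(z_i)|^2}{2n^2}\le\frac{S^2}{2n^2}.
$$

Since $\eta a=\kappa S/T\le1$, equations (9)–(11) yield
$$
\frac{\eta a}2\sum_t\mathbb E|e_t|^2\le\frac{T\eta^2}2+K+\frac{S^2}{2n^2}=\kappa^2 .
$$
The average error is thus at most $2\kappa/S\le2\sqrt{2K}/S+2/n$. $\blacksquare$

The two constructions combine as follows.

> **Algorithm 1: Exponential mechanism on reweighted training runs**
>
> **Inputs:** private dataset $D$; distribution $P_0$; bound $K$; budget $\varepsilon\le1$; a field $g$ with $|g|\le 1$; a first-order method with $T\ge n$ steps.
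>
> **Outputs:** private iterates and gradient estimates.
>
> **Procedure:**
> 1. Set $\gamma=1/n$ and choose $S$ with equality in (4).
> 2. Form the query rule $\phi_t=ag_t$ defined by (8).
> 3. Sample $y$ from the mechanism of Definition 2.
> 4. Return the run (8) determined by $y$.

**Theorem 2.** *Algorithm 1 is $\varepsilon$-DP on all datasets. If $P\in\mathcal P_K$ and $D\sim P^n$, then for every $p$ and every $T\ge n$,*
$$
\frac1T\sum_{t=1}^T\mathbb E|e_t|^2\le C\,\frac{\bar K}{n\varepsilon}.
$$

*Proof.* The run is a function of $y$ and public information, so it is private by Proposition 1. The choice of $S$ gives
$$
\frac{c\,n\varepsilon}{\sqrt{\bar K}}\le S\le\frac{n}{20\sqrt{2(K+1)}}. \tag{12}
$$
In particular $\kappa S\le n\le T$. For a Gaussian transcript, Proposition 2 bounds the error by $C\bar K/(n\varepsilon)$. Since $|e_t|^2\le4$ always, Theorem 1 shows that sampling from $\mathcal M(D)$ adds at most $20/n$. $\blacksquare$

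## 6. Accuracy analysis

In the proofs of the upper bounds, we rescale the loss so that $G=1$. We use the standard inequality for projected steps $\theta_{t+1}=\Pi(\theta_t-sd_t)$ on a closed convex set. For every $u$ in the set,
$$
\frac1T\sum_{t=1}^T\langle d_t,\theta_t-u\rangle\le\frac{|\theta_1-u|^2}{2sT}+\frac s2\max_t|d_t|^2. \tag{13}
$$
It follows by expanding $|\theta_t-sd_t-u|^2$ and summing over $t$.

### 6.1 Empirical loss

We begin with the empirical loss, which is the notion of accuracy used in [1].

**Corollary 1.** *Let $\varepsilon\le 1$, $P\in\mathcal P_K$ and $D\sim P^n$.*

*(a) For every convex problem, there is an $\varepsilon$-DP estimator $\hat\theta\in\Theta$ with*
$$
\mathbb E\big[L(D,\hat\theta)-\min_\Theta L(D,\cdot)\big]\le CGR\sqrt{\bar K/(n\varepsilon)} .
$$

*(b) Let $\ell\ge0$ be a possibly nonconvex loss on $\mathbb R^p$ whose gradient is $\beta$-Lipschitz and has norm at most $G$. Suppose that $\ell(\theta^*,\cdot)\le\Delta$. Then there is an $\varepsilon$-DP estimator $\hat\theta\in\mathbb R^p$ with*
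$$
\mathbb E|\nabla L(D,\hat\theta)|^2\le CG^2\bar K/(n\varepsilon).
$$

*Proof.* (a) Run Algorithm 1 with projected steps on $\Theta$, taking $\theta_1=\theta^*$, $d_t=\hat g_t$, $T=n$ and $s=R/\sqrt T$. Return the average iterate. By convexity and (13), its excess loss is at most $R/\sqrt T+(2R/T)\sum_t|e_t|$. Apply Theorem 2.

(b) Take $\theta_1=\theta^*$ and $\theta_{t+1}=\theta_t-\hat g_t/\beta$. Smoothness gives
$$
L(D,\theta_{t+1})\le L(D,\theta_t)-\frac{|\nabla L(D,\theta_t)|^2-|e_t|^2}{2\beta}.
$$
Hence the average of $|\nabla L(D,\theta_t)|^2$ is at most $2\beta\Delta/T+T^{-1}\sum_t|e_t|^2$. Choose $T\ge n\max(1,\beta\Delta)$, return a uniformly random iterate, and apply Theorem 2. $\blacksquare$

### 6.2 Population loss

In high dimension, an approximate minimizer of a convex empirical loss need not generalize. We therefore use the localization scheme of Feldman, Koren and Talwar [22]. It requires private approximations, in distance, to regularized minimizers. Put
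$$
r_n^2=\frac1n+\frac{\min(\bar K,p)\,\min(p,n\varepsilon)}{(n\varepsilon)^2}.
$$

**Lemma 3.** *Consider a convex problem with $G=1$. For $v\in\Theta$ and $\mu>0$, let $\theta_D$ minimize $L(D,\theta)+\frac\mu2|\theta-v|^2$ over $\Theta$. There is an $\varepsilon$-DP estimator $\hat\theta\in\Theta$ such that, for all $P\in\mathcal P_K$ and $D\sim P^n$,*
$$
\mathbb E|\hat\theta-\theta_D|^2\le Cr_n^2/\mu^2 .
$$

*Proof.* Strong convexity gives, for all $\theta\in\Theta$,
$$
\langle\nabla L(D,\theta)+\mu(\theta-v),\ \theta-\theta_D\rangle\ge\mu|\theta-\theta_D|^2. \tag{14}
$$
Taking $\theta=v$ shows that $\theta_D$ lies in $\Theta'=\{\theta\in\Theta:|\theta-v|\le1/\mu\}$. We treat the four cases in the definition of $r_n$.

*Case $\bar K\le p$ and $n\varepsilon\le p$.* Run Algorithm 1 with projected steps on $\Theta'$. Take $\theta_1=v$, $d_t=\hat g_t+\mu(\theta_t-v)$, $T=n^2$ and $s=1/(2\mu n)$. Then $|d_t|\le2$, and (13) and (14) give
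$$
\frac\mu T\sum_t|\theta_t-\theta_D|^2\le\frac2{\mu n}+\frac1T\sum_t\Big(\frac{|e_t|^2}{2\mu}+\frac\mu2|\theta_t-\theta_D|^2\Big).
$$
By Theorem 2, the average iterate has mean squared distance at most $C\bar K/(\mu^2n\varepsilon)$ from $\theta_D$.

*Case $\bar K\le p<n\varepsilon$.* Keep $\gamma=1/n$, the same $S$, and $\phi_t=a\nabla\ell(\theta_t,\cdot)$ with $a=S/\sqrt T$. This time take $T=n$ and use the noisy gradients directly:
$$
\theta_1=v,\qquad\theta_{t+1}=\Pi_{\Theta'}\Big(\theta_t-\frac{y_t/a+\mu(\theta_t-v)}{\mu t}\Big).
$$
For a Gaussian transcript, (14) gives the recursion of [25],
$$
\mathbb E|\theta_{t+1}-\theta_D|^2\le\Big(1-\frac2t\Big)\mathbb E|\theta_t-\theta_D|^2+\frac{4+p/a^2}{\mu^2t^2}.
$$
By induction, the left side is at most $(4+p/a^2)/(\mu^2t)$. At $t=T$ this equals $(4/n+p/S^2)/\mu^2$. Sampling the transcript from $\mathcal M(D)$ makes the estimator $\varepsilon$-DP. By Theorem 1, it adds at most $20/(\mu^2n)$ to the error, since $\Theta'$ has diameter at most $2/\mu$. Now use (12).

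*Case $p<\bar K$ and $p<n\varepsilon$.* For adjacent datasets, adding the two strong convexity inequalities gives $\mu|\theta_D-\theta_{D'}|^2\le\frac2n|\theta_D-\theta_{D'}|$. Thus, in all cases,
$$
|\theta_D-\theta_{D'}|\le\frac2{\mu n}. \tag{15}
$$
As in [23], add to $\theta_D$ a vector $x$ with density proportional to $e^{-\mu n\varepsilon|x|/2}$, and project onto $\Theta$. This is $\varepsilon$-DP, and $\mathbb E|x|^2=4p(p+1)/(\mu n\varepsilon)^2$.

*Case $n\varepsilon\le p<\bar K$.* Here $r_n\ge1$, and we return $v$. $\blacksquare$

**Theorem 3.** *Let $\varepsilon\le1$. For every convex problem, every known $P_0$ and every $K\ge0$, there is an $\varepsilon$-DP estimator $\hat\theta\in\Theta$ such that, for all $P\in\mathcal P_K$ and $D\sim P^n$,*
$$
\mathbb EL(P,\hat\theta)-\min_\Theta L(P,\cdot)\le CGR\,\rho(\bar K)\le2CGR\sqrt{\frac{K+\log3n}{n\varepsilon}} .
$$

*Proof.* Every point of $\Theta$ has excess risk at most $2R$. It therefore suffices to prove the bound $CRr_n$ for $n\ge2$.

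Let $J=\lfloor\log_2n\rfloor$. Take disjoint batches of sizes $n_k=\lfloor n2^{-k}\rfloor\ge n2^{-k-1}$ for $k=1,\dots,J$, and set $\hat\theta_0=\theta^*$. Apply Lemma 3 to batch $k$ with center $\hat\theta_{k-1}$ and $\mu_k=8^kr_n/R$. Call the exact minimizer $\tilde\theta_k$ and its private estimate $\hat\theta_k$. We return $\hat\theta_J$. Each record is used in at most one phase, so the procedure is $\varepsilon$-DP.

Batch $k$ is independent of its center, and $r_{n_k}\le(n/n_k)r_n$. Hence
$$
\mathbb E|\hat\theta_k-\tilde\theta_k|^2\le C4^kr_n^2/\mu_k^2=C16^{-k}R^2. \tag{16}
$$

By (15), replacing a record changes the loss of $\tilde\theta_k$ at any point by at most $2/(\mu_kn_k)$. Exchanging a training record with a fresh one shows that its expected generalization gap is at most the same amount [24].

Let $\tilde\theta_0$ minimize $L(P,\cdot)$ on $\Theta$. Compare $\tilde\theta_k$, in its regularized objective, with $\tilde\theta_{k-1}$, which is independent of batch $k$. We obtain
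$$
\mathbb EL(P,\tilde\theta_k)-\mathbb EL(P,\tilde\theta_{k-1})\le\frac{\mu_k}2\,\mathbb E|\tilde\theta_{k-1}-\hat\theta_{k-1}|^2+\frac2{\mu_kn_k}\le C2^{-k}Rr_n .
$$
The last step uses $1/n\le r_n^2$, together with (16) for $k\ge2$ and $|\tilde\theta_0-\theta^*|\le R$ for $k=1$.

Summing over $k$ bounds the excess risk of $\tilde\theta_J$ by $CRr_n$. By (16), replacing $\tilde\theta_J$ with $\hat\theta_J$ adds at most $C4^{-J}R\le CRr_n$. $\blacksquare$

**Remark (approximate privacy).** For $\delta\le1/2$, the Gaussian transcript itself is $(\varepsilon,\delta)$-DP with $S=cn\varepsilon/\sqrt{\log(1/\delta)}$ [26]. Use Proposition 2 in the first construction of Lemma 3, with $T\ge\max(n^2,\kappa S)$ and $s=1/(2\mu\sqrt T)$. The same localization then gives excess risk
$$
CGR\left(\frac1{\sqrt n}+\frac{(K\log(1/\delta))^{1/4}}{\sqrt{n\varepsilon}}\right).
$$
This version needs only $\mathrm{KL}(P\|P_0)\le K$. It runs sequentially, but it still requires the integrals in (8).

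### 6.3 Lower bounds

Linear losses already show that Theorem 3 is sharp. The construction is a direct sum of the usual hypercube instances for pure DP, such as those in [5].

**Theorem 4.** *For all $n,p\ge1$, $\varepsilon\le1$ and $K\ge1$, there are a convex problem with linear loss and a distribution $P_0$ such that every $\varepsilon$-DP estimator $\hat\theta\in\Theta$ satisfies*
$$
\sup_{P\in\mathcal P_K}\Big\{\mathbb EL(P,\hat\theta)-\min_\Theta L(P,\cdot)\Big\}\ge cGR\,\rho(K).
$$
*For $K\ge\log3n$, this matches Theorem 3 up to an absolute constant.*

*Proof.* Rescale so that $G=R=1$ and $\theta^*=0$, and let $\ell(\theta,z)=-\langle\theta,z\rangle$ with $|z|\le1$. We give one instance for each summand in (1) and use the harder of the two.

For the privacy term, put
$$
d=\min(p,\lfloor K\rfloor),\qquad k=\min\big(\lfloor p/d\rfloor,\lceil n\varepsilon/d\rceil\big),\qquad\tau=\min\Big(1,\frac{kd}{8n\varepsilon}\Big).
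$$
Choose $k$ disjoint blocks of $d$ coordinates. Let $w_j$ be supported on block $j$, with independent uniform entries $\pm d^{-1/2}$, and let $w=\sum_jw_j$.

Under $P_w$, a record equals $w_j$ with probability $\tau/k$ for each $j$, and equals $0$ otherwise. Let $P_0$ be the average of $P_w$ over $w$. Then $dP_w/dP_0\le2^d\le e^K$, so $P_w\in\mathcal P_K$. The excess risk of $\hat\theta$ under $P_w$ is
$$
\frac\tau k\big(\sqrt k-\langle\hat\theta,w\rangle\big).
$$

Condition on the assignment of records to blocks, which is independent of $w$. Let $n_j$ be the number of records in block $j$. Changing $w_j$ changes at most $n_j$ records. Given also $\hat\theta$, the law of $w_j$ therefore has density at most $e^{\varepsilon n_j}$ with respect to the uniform law.

Let $\bar w_j$ be the mean of this conditional law. For every vector $u$, Jensen's inequality and Hoeffding's lemma give
$$
\langle u,\bar w_j\rangle\le\varepsilon n_j+\frac{|u|^2}{2d}.
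$$
Taking $u=d\bar w_j$ yields $|\bar w_j|^2\le2\varepsilon n_j/d$. Since $\mathbb E\sum_jn_j=n\tau$,
$$
\mathbb E\langle\hat\theta,w\rangle\le\Big(\mathbb E\sum_j|\bar w_j|^2\Big)^{1/2}\le\sqrt{\frac{2n\varepsilon\tau}d}\le\frac{\sqrt k}2 .
$$

The average excess risk is thus at least $\tau/(2\sqrt k)$. If $\tau=1$, then $kd\ge8n\varepsilon$ and $(k-1)d<n\varepsilon$. This forces $k=1$, and the bound is $1/2$. Otherwise,
$$
\frac\tau{2\sqrt k}=\frac{\sqrt{d\cdot kd}}{16n\varepsilon}\ge\frac{\sqrt{\min(K,p)\min(p,n\varepsilon)}}{32\,n\varepsilon}.
$$

For the term $1/\sqrt n$, let $P_0$ be uniform on $\{\pm u\}$ for a unit vector $u$. Let $P_\pm$ have the same support and means $\pm u/(4\sqrt n)$. Both lie in $\mathcal P_K$, and Pinsker's inequality gives $\mathrm{TV}(P_+^n,P_-^n)\le1/3$. The average of the two excess risks is then at least $(1-1/3)/(4\sqrt n)$.

Finally, if $K\ge\log3n$, then $\bar K\le2K$ and $\rho(\bar K)\le\sqrt2\,\rho(K)$. $\blacksquare$

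**Public subspaces.** Choosing a better fixed subspace, as proposed in [1], cannot achieve Theorem 3 in general. Keep the linear loss, and let $P_0$ be uniform on the $2p$ signed coordinate vectors. Each point mass on such a vector $z$ lies in $\mathcal P_K$ with $K=\log2p$.

Let $\Pi$ project onto a subspace of dimension $\tilde p$, chosen from public information and possibly at random. The best parameter of $\Theta$ in this subspace has excess risk $GR(1-|\Pi z|)$. The average of $|\Pi z|^2$ over $z$ is $\tilde p/p$. For some $z$, the expected excess risk is therefore at least
$$
GR\big(1-\sqrt{\tilde p/p}\big),
$$
however large $n$ is. On the same family, Theorem 3 gives $O\big(GR\sqrt{\log(6np)/(n\varepsilon)}\big)$.

## 7. Conclusions

For i.i.d. data and a known pretraining distribution, a bound on the distribution shift is enough to make purely private convex fine-tuning independent of the number of parameters. The minimax risk is given by (1) when $\varepsilon\le1$ and $K\ge\log3n$. It is attained inside the prescribed ball, without a quadratic approximation or a low-rank assumption. For smooth nonconvex losses with bounded gradients, the same method finds approximate stationary points of the empirical loss at a dimension-free rate.

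Three questions remain. First, the mechanism draws $e^K\mathrm{poly}(n)$ public records, integrates against $P_0$, and samples from a density that need not be log-concave. We do not know whether its accuracy can be reached in time polynomial in $n$, $p$ and $e^K$. Second, for $1\le K<\log3n$, our upper and lower bounds may differ by a factor of order $\sqrt{\log 3n}$. Third, the approximate-DP bound needs only KL divergence, and we do not know whether the same is true under pure DP.
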